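\documentclass[10pt]{scrartcl}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bmm}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{A Sharp Threshold for Reconstruction from Deep ReLU Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal can be recovered from its frame coefficients by a dual frame of the same size, or by an iteration whose speed depends only on the frame bounds. We determine how much of this survives when the frame is replaced by a deep ReLU network on $\R^n$ that changes all distances by factors between $A$ and $B$. With $B^2/A^2=1+(c/\ln n)^2$, the answer changes at $c=\pi\zeta=3.7689\ldots$, where $\zeta\tanh\zeta=1$. Below this value every such network, whatever its depth and weights, can be stably inverted in randomized polynomial time and has an approximate dual network of polynomial size. Above it both statements fail under standard complexity assumptions, already for $n+1$ outputs. Unconditional upper and lower bounds on the number of forward passes show the same threshold.
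\end{abstract}

\section{Introduction}

Heinecke and Hwang~\cite{HH} proposed to regard a deep rectifier network as the successor of bases, frames and dictionaries: in place of one linear transform it uses one affine transform on each polytope of a partition of the signal space. They decomposed these transforms into atoms and gave conditions for a Lipschitz bound that does not grow with the depth. This is the analogue of an upper frame bound. Frames are useful, however, because an upper and a lower bound together make \emph{reconstruction} easy. We ask whether the same holds for deep representations. Suppose that $\M\colon\R^n\to\R^m$ satisfies
\begin{equation}\label{frame}
A\|\bx-\bx'\|\le\|\M(\bx)-\M(\bx')\|\le B\|\bx-\bx'\|\quad\text{for all }\bx,\bx'\in\R^n.
\end{equation}
We call $A,B>0$ \emph{frame bounds} of $\M$, and we call $\M$ \emph{$\alpha$-tight} if it has frame bounds with $B^2/A^2\le1+\alpha^2$. By Kirszbraun's theorem $\M$ has a $1/A$-Lipschitz left inverse, so the question is one of computation. Can $\bx$ be found efficiently from $\M(\bx)$, and can a small network play the role of the dual frame?

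Our main contribution is the exact threshold for both questions. Let $\zeta=1.19967\ldots$ be the positive solution of $\zeta\tanh\zeta=1$, and consider the $(c/\ln n)$-tight ReLU networks.
\begin{itemize}
\item If $c<\pi\zeta$, then $O(n\ln^2(2/\eps))$ forward passes recover any signal in the unit ball to accuracy $\eps$, stably under noise. Moreover, every such network has a dual network of accuracy $\eps$ whose size is polynomial in its own size and in $\ln(2/\eps)$ (Theorem~\ref{easy}).
\item If $c>\pi\zeta$, then there is no randomized polynomial time reconstruction unless $\mathsf{NP}=\mathsf{RP}$, and some of the networks have no such dual unless $\mathsf{UP}\subseteq\mathsf{P/poly}$ (Theorem~\ref{hard}).
\end{itemize}
In particular, no fixed ratio $B/A>1$ guarantees efficient reconstruction. Without any complexity assumption, we show that the number of forward passes needed for $\alpha$-tight networks is exponential in
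\[
n\,e^{-\pi\zeta/\alpha},
\]
up to powers of $\alpha$ in the exponent (Theorem~\ref{query}). As an application we obtain an efficient algorithm for compressed sensing with any generative network below the threshold (Corollary~\ref{cs}). Section~\ref{history} places these results among earlier work, and Section~\ref{main} contains the statements and proofs.

\section{From dual frames to the inversion of deep neural networks}\label{history}

\textit{Frames and nonlinear frames:}
For a linear map, \eqref{frame} is the frame condition of Duffin and Schaeffer~\cite{DS}. The pseudoinverse provides a dual frame, and the frame algorithm converges at a rate determined by $B/A$, in any dimension. Sun and Tang~\cite{ST} took \eqref{frame} as the definition of a nonlinear frame and asked how to reconstruct from noisy measurements. In Hilbert spaces they solved the problem for continuously differentiable $f$, given a linear map $\mathbf T$ such that the angles between $f'(\bx)\bv$ and $\mathbf T\bv$ stay uniformly below $\pi/2$. No ratio $B/A>1$ implies that such a $\mathbf T$ exists; see Example~\ref{spiral}. Our algorithm uses \eqref{frame} alone.

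\medskip
\textit{Inversion of neural networks:}
Compressed sensing with a generative network~\cite{Bora} requires the solution of a nonconvex inverse problem. Guarantees are known for expansive networks with random weights~\cite{HV} and for bi-Lipschitz generators with a Lipschitz Jacobian~\cite{LEC}, a condition that excludes all non-affine ReLU networks. Contractive residual blocks can be inverted one at a time~\cite{Beh}, and injectivity of ReLU networks is studied in~\cite{Put}. Inversion of general ReLU networks is NP-hard~\cite{Lei}, with finer bounds in~\cite{KH}. Pareek and Risteski~\cite{PR} showed that strongly invertible bijective generators have small encoders, whereas non-invertible generators need not. These hardness results impose no lower frame bound. We show that hardness persists for networks that are isometries up to a factor $1+O(1/\ln^2n)$, and we locate the point where it stops.

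\medskip
\textit{Rotation under small distortion:}
John~\cite{John} discovered that the derivative of a near-isometry has small mean oscillation, so that it can rotate only slowly from one scale to the next. For maps of the plane the logarithmic spiral is extremal~\cite{GM}. Near-isometries of $n$-dimensional balls can be far from every isometry, by an amount logarithmic in $n$~\cite{Mat,Kal}. Slow rotation across scales is also the mechanism here. A random probe at distance $D$ from the current guess moves only about $D/\sqrt n$ towards the unknown signal. We prove that the image of a segment under an $\alpha$-tight map turns by essentially at most $\alpha/\zeta$ per unit of logarithmic length. Thus probes are informative as long as $(\alpha/\zeta)\ln\sqrt n<\pi/2$. Beyond that, a spiral can turn the signal through a right angle without being noticed.

\medskip
\textit{Deep representations and their duals:}
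As in~\cite{HH}, an $L$-layer \emph{ReLU representation} is a map $M_L\circ\rho\circ M_{L-1}\circ\cdots\circ\rho\circ M_1$ with affine maps $M_j$ and with $\rho(t)=\max(0,t)$ acting componentwise. Whenever size or running time is mentioned, all parameters and inputs are rational, and the \emph{size} is the total bit length of the weight matrices and biases. A ReLU representation $\mathcal G$ is an \emph{$\eps$-dual} of $\M$ if $\|\mathcal G(\M(\bx))-\bx\|\le\eps$ whenever $\|\bx\|\le1$.

We freely use the following standard facts. Any feedforward circuit of affine maps and rectifiers can be arranged in layers at polynomial cost. Such circuits compute maxima, minima and $\clip(t)=\min(1,\rho(t))$, and hence sort and take medians in polynomial size. They simulate Boolean circuits through $\min$, $\max$ and $1-t$, which preserve the interval $[0,1]$. Finally, a number $|t|\le M$ is multiplied by a bit $\theta$ through
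\begin{equation}\label{gate}
\theta t=\max(-M\theta,\min(M\theta,t)).
\end{equation}

\paragraph{Notation:}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes positive absolute constants that may change from line to line, $C_c$ denotes constants that depend only on $c$, and $\alpha_0>0$ is a sufficiently small absolute constant.

\section{Stability versus reconstruction for ReLU representations}\label{main}

We begin with two examples. The first explains why duals are allowed an error.

\begin{exam}
Exact duals can require exponential size, however close $B/A$ is to $1$. For $n\ge2$ and an integer $k>0$ consider the two-layer representation
\[
\M(\bx)=\bx+2^{-k}\sum_{j=1}^n2^{j-1}\rho(x_j)\,(1,\ldots,1)^\top .
\]
It is $\alpha$-tight for some $k=O(n+\ln(1/\alpha))$, where $\alpha\le1$. On the $2^n$ orthants its determinants are $1+2^{-k}j$, $0\le j<2^n$. A $0$-dual therefore has affine pieces with determinants $2^k/(2^k+j)$. By the atomic decomposition \cite[Theorem~5]{HH}, the entries of their linear parts are sums of products of weights. So these determinants lie in $\mathbb Z[1/Q]$, where $Q$ is the product of the denominators of the weights. Every odd prime below $2^n$ divides some $2^k+j$, and hence divides $Q$. By Chebyshev's estimate, $\ln Q\ge2^n/C$.
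\end{exam}

The second example is the source of the constant $\zeta$. We identify $\R^2$ with $\mathbb C$ and note that
\begin{equation}\label{zeta}
\max_{u\in\R}\frac{u^2}{\cosh^2u}=\frac{\zeta^2}{\cosh^2\zeta}=\zeta^2-1 .
\end{equation}

\begin{exam}\label{spiral}
Let $\phi\colon\R\to\R$ be $a$-Lipschitz with $a\le1$. The curve $\gamma(t)=te^{i\phi(\ln|t|)}$, $\gamma(0)=0$, has frame bounds
\[
A_a=\sqrt{1-(\zeta^2-1)a^2},\qquad B_a=\sqrt{1+a^2}.
\]
Indeed, $|\gamma'|\le B_a$ almost everywhere, and $|\gamma(t)|=|t|$ gives the lower bound for arguments of equal sign. For $s,t>0$ and $2u=\ln(t/s)$ we have
\[
|\gamma(t)-\gamma(-s)|^2=(t+s)^2-4ts\sin^2\frac{\phi(\ln t)-\phi(\ln s)}2\ge(t+s)^2\Big(1-\frac{a^2u^2}{\cosh^2u}\Big),
\]
and \eqref{zeta} applies. Note that $B_a^2/A_a^2=1+\zeta^2a^2+O(a^4)$. For $\phi(u)=au$ the derivative of $\gamma$ points in every direction.
\end{exam}

\subsection{Turning of chords}

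We first show that, to leading order, no $\alpha$-tight map turns faster than this spiral.

\begin{prop}\label{turn}
Let $f\colon\R^n\to\R^m$ be $\alpha$-tight with $\alpha\le\alpha_0$. Let $\|\bv\|=1$, $\|\bz-\bx\|\le20D$ and $0<\tau\le2D$. Then the angle between $f(\bx+D\bv)-f(\bx)$ and $f(\bz+\tau\bv)-f(\bz)$ is at most
\[
\frac\alpha\zeta(1+C\alpha)\,|\ln(D/\tau)|+C\alpha .
\]
\end{prop}

\begin{proof}
Scale $f$ so that $A=1$, and let $\gamma(t)=f(\bz+t\bv)$. The mean $\gamma'_I$ of $\gamma'$ over any interval $I$ has norm at least $1$, while $\|\gamma'\|^2\le1+\alpha^2$. Hence
\begin{equation}\label{bmo}
\frac1{|I|}\int_I\|\gamma'-\gamma'_I\|^2\le\alpha^2 .
\end{equation}
We construct an averaging kernel adapted to \eqref{bmo}. Let $I_0=[-p,q]$ with $p+q=1$ and $q/p=e^{2\zeta}$. For $t$ uniform in $I_0$, conditioning on the sign of $t$ and using \eqref{zeta} shows that $\ln|t|$ has variance $1+pq(2\zeta)^2=\zeta^2$. Thus
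\[
\psi_0(t)=\zeta^{-2}\Big(\ln|t|-\int_{I_0}\ln|u|\,du\Big)1_{I_0}(t)
\]
satisfies $\int\psi_0=0$, $\|\psi_0\|_{L^2}=1/\zeta$ and $\int\psi_0(t)\ln|t|\,dt=1$. Put
\[
\psi(t)=\frac{\psi_0(t)+\psi_0(-t)}2,\qquad k(t)=-\frac1t\int_0^t\psi .
\]
Since $\psi$ has integral zero on each half-line, $k$ is supported in $[-1,1]$. It has only a logarithmic singularity, so $k\in L^2$. Integration by parts gives $\int k=\int\psi(t)\ln|t|\,dt=1$.

For $s>0$ let $\bmm(s)=\int\gamma'(st)k(t)\,dt$. From $(tk)'=-\psi$ we get $\partial_s[s^{-1}k(u/s)]=s^{-2}\psi(u/s)$. By Fubini's theorem, $\bmm$ is locally absolutely continuous and
\[
s\,\bmm'(s)=\int\gamma'(st)\psi(t)\,dt .
\]
The Cauchy--Schwarz inequality and \eqref{bmo} on the intervals $\pm sI_0$ give $\|\bmm'(s)\|\le\alpha/(\zeta s)$. In the same way, \eqref{bmo} on $[-s,s]$ shows that $\bmm(s)$ and $\gamma'_{[0,s]}$ are both within $C\alpha$ of $\gamma'_{[-s,s]}$. So $\|\bmm(s)\|\ge1-C\alpha$, and $\bmm(s)$ makes an angle of at most $C\alpha$ with $\gamma(s)-\gamma(0)$. The direction of $\bmm$ moves at speed at most $\|\bmm'\|/\|\bmm\|$. Integrating from $\tau$ to $D$ proves the claim for $\bx=\bz$.

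It remains to change the base point. Consider the quadrilateral with vertices $\mathbf p_1=f(\bx)$, $\mathbf p_2=f(\bx+D\bv)$, $\mathbf p_3=f(\bz+D\bv)$, $\mathbf p_4=f(\bz)$. The sum of its squared sides minus the sum of its squared diagonals equals $\|(\mathbf p_2-\mathbf p_1)-(\mathbf p_3-\mathbf p_4)\|^2$. By \eqref{frame} and the parallelogram law, this is at most $\alpha^2(2D^2+2\|\bz-\bx\|^2)$. Both $\mathbf p_2-\mathbf p_1$ and $\mathbf p_3-\mathbf p_4$ have norm at least $D$, so their angle is at most $C\alpha$.
\end{proof}

For $\beta,\delta\in(0,1]$, call $f$ \emph{$(\beta,\delta)$-aligned} if it has frame bounds $1$ and $2$ and
\begin{equation}\label{aligned}
\langle f(\bx+D\bv)-f(\bx),\,f(\bz+\tau\bv)-f(\bz)\rangle\ge\beta D\tau
\end{equation}
whenever $\|\bv\|=1$, $\|\bz-\bx\|\le20D$ and $\delta D\le\tau\le2D$. Two evaluations of an $\alpha$-tight map determine $A$ up to the factor $\sqrt{1+\alpha^2}$. For $\alpha\le\alpha_0$ an algorithm can therefore rescale the map so that its frame bounds lie in $[5/4,3/2]$. For every $\beta\in(0,1]$ the rescaled map is
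\begin{equation}\label{delta}
(\beta/2,\delta)\text{-aligned with }\delta=C\exp\big(-(\pi/2-\beta)\zeta/\alpha\big).
\end{equation}
Indeed, if this $C$ is large enough, then the angle in Proposition~\ref{turn} is at most $\pi/2-\beta$, and $\sin\beta\ge\beta/2$.

\subsection{Reconstruction below the threshold}

Our substitute for the frame algorithm moves in the direction of an exponentially weighted average of Gaussian probes. Such averages are a familiar device in derivative-free optimization, see e.g.~\cite{OHF}. The point is that \eqref{aligned} makes them converge globally.

\begin{prop}\label{alg}
Let $f\colon\R^n\to\R^m$ be $(\beta,\delta)$-aligned, let $0<\eps\le1$, and let $\by=f(\bx^*)+\be$ with $\|\bx^*\|\le1$. Given $\by$, a randomized algorithm using at most
\[
(2/\beta)^C\,n\ln^2(2/\eps)\,\exp(Cn\delta^2/\beta^2)
\]
evaluations of $f$ returns $\hat\bx$ with $\|\hat\bx-\bx^*\|\le\eps+5\|\be\|/\beta$, with probability at least $2/3$.
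\end{prop}

\begin{proof}
Put $s=\max(\beta/18,\delta\sqrt n)$ and $\lambda=18s/\beta$. Assume first that
\begin{equation}\label{regime}
\lambda\le\sqrt n\quad\text{and}\quad s\ge2e^{-n/2}.
\end{equation}

\emph{The iteration.} Start at $\bx=\mathbf 0$. Given $\bx$, let $R=\|\by-f(\bx)\|$, $\sigma=2R/\sqrt n$, and
\[
H(\bg)=\frac{\langle\by-f(\bx),\,f(\bx+\sigma\bg)-f(\bx)\rangle}{2\sigma R},\qquad Z=\{\|\bg\|\le4\sqrt n\}.
\]
Draw independent standard Gaussian vectors $\bg_1,\ldots,\bg_T$ and set
\[
\hat\bg=\frac{\sum_{\bg_j\in Z}e^{\lambda H(\bg_j)}\bg_j}{\sum_{\bg_j\in Z}e^{\lambda H(\bg_j)}},\qquad
\bx^+=\bx+\frac{\beta R}{200}\,\frac{\hat\bg}{\|\hat\bg\|}.
\]
If a denominator vanishes, set $\bx^+=\bx$. Write $\bx^*-\bx=D\bv$ with $D\ge0$ and $\|\bv\|=1$. If $D\le4\|\be\|/\beta$, then $R\le9\|\be\|/\beta$, and so $\|\bx^+-\bx^*\|\le5\|\be\|/\beta$.

\emph{The mean direction.} Now let $D>4\|\be\|/\beta$. Then $3D/4\le R\le9D/4$. Consequently $\|\sigma\bg\|\le18D$ on $Z$, and $\delta D\le\sigma s\le2D$. The function $H$ is $1$-Lipschitz, and \eqref{aligned} with $\tau=\sigma s$ gives
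\begin{equation}\label{gain}
\lambda\big(H(\bg+s\bv)-H(\bg)\big)\ge\lambda s\,\frac{\beta D-2\|\be\|}{2R}\ge\frac{\lambda s\beta}9=2s^2\quad\text{for }\bg\in Z .
\end{equation}
Let $\mu$ be the probability measure with density $W=e^{\lambda H}/\E e^{\lambda H}$ with respect to the standard Gaussian. Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM} gives $\E e^{t(H-\E H)}\le e^{t^2/2}$ and $\Pr(\bg\notin Z)\le e^{-9n/2}$. With the inequalities of Jensen and Cauchy--Schwarz we obtain
\[
\E W^2\le e^{2\lambda^2},\qquad\mu(Z^c)\le e^{\lambda^2-9n/4}\le e^{-n}.
\]
In particular $\mu(Z)\ge\max(1/2,e^{-s^2/2})$, by \eqref{regime}.

Let $\bar\bg=\E_\mu[\bg\mid Z]$. Suppose that $\|\bu\|=1$ and that $\lambda(H(\bg+s\bu)-H(\bg))\ge\kappa$ on $Z$. Translating $Z$ and using Jensen's inequality,
\[
1\ge\mu(Z+s\bu)\ge\int_Ze^{\kappa-s\langle\bg,\bu\rangle-s^2/2}\,d\mu(\bg)\ge e^{\kappa-s\langle\bar\bg,\bu\rangle-s^2}.
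\]
Thus $\langle\bar\bg,\bu\rangle\ge\kappa/s-s$. By \eqref{gain} we may take $\kappa=2s^2$ for $\bu=\bv$, and we may take $\kappa=-\lambda s$ for every $\bu$. Hence
\[
\langle\bar\bg,\bv\rangle\ge s,\qquad\|\bar\bg\|\le\lambda+s .
\]

\emph{Sampling and convergence.} The weight $V=1_ZW/\mu(Z)$ has $\E V=1$ and $\E V^2\le4e^{2\lambda^2}$, and
\[
\hat\bg-\bar\bg=\frac{T^{-1}\sum_jV(\bg_j)(\bg_j-\bar\bg)}{T^{-1}\sum_jV(\bg_j)}.
\]
The numerator has mean zero and mean square at most $256ne^{2\lambda^2}/T$. Chebyshev's inequality, applied to numerator and denominator, gives $\|\hat\bg-\bar\bg\|\le s/2$ except with probability $Cne^{2\lambda^2}/(s^2T)$. In that event $\langle\hat\bg,\bv\rangle/\|\hat\bg\|\ge s/(4\lambda)=\beta/72$. The step has length $\eta D$ with $3\beta/800\le\eta\le\beta/72$, so
\[
\|\bx^+-\bx^*\|^2\le(1-2\eta\beta/72+\eta^2)D^2\le(1-\beta^2/19200)D^2 .
\]
Now take $J=\lceil C\beta^{-2}\ln(2/\eps)\rceil$ steps with $T=\lceil CJne^{2\lambda^2}/s^2\rceil$. A union bound proves the claim under \eqref{regime}.

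If \eqref{regime} fails, the stated budget permits $e^{O(n)}$ evaluations per step. Take an $R/16$-net, containing $\bx$, of the ball of radius $2R$ about $\bx$, and move to the point of least residual. If $R\ge4\|\be\|$, then the ball contains $\bx^*$, and the new residual is at most $R/8+\|\be\|\le R/2$. The residual never increases and $D\le R+\|\be\|$, so $C\ln(2/\eps)$ steps suffice.
\end{proof}

\begin{thm}\label{easy}
Let $0<c<\pi\zeta$, let $n\ge n_0(c)$ and $0<\eps\le1$, and let $\M\colon\R^n\to\R^m$ be a $(c/\ln n)$-tight ReLU representation with lower frame bound $A$.
\begin{itemize}
\item[(i)] Given $\by=\M(\bx^*)+\be$ with $\|\bx^*\|\le1$, a randomized algorithm returns $\hat\bx$ with $\|\hat\bx-\bx^*\|\le\eps+C_c\|\be\|/A$, with probability at least $2/3$. It uses at most $C_cn\ln^2(2/\eps)$ forward passes, and time polynomial in the input length and $\ln(2/\eps)$.
\item[(ii)] $\M$ has an $\eps$-dual whose size is polynomial in the size of $\M$ and $\ln(2/\eps)$.
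\end{itemize}
\end{thm}

\begin{proof}
(i) Rescale $\M$ and take $\beta=(\pi-c/\zeta)/4$ in \eqref{delta}. Then $n\delta^2=Cn^{(c-\pi\zeta)/(2c)}\to0$. For large $n$, Proposition~\ref{alg} applies with $\lambda=1$ and with \eqref{regime} in force. This gives the error bound and the number of forward passes.

For the running time, stop once $R\le\eps$, since then $D\le\eps+\|\be\|$. Until that happens $\sigma\ge\eps/\sqrt n$, and the weights $e^{H(\bg)}$ with $\bg\in Z$ lie between $e^{-4\sqrt n}$ and $e^{4\sqrt n}$. Polynomially many bits therefore suffice to compute $\hat\bg$ to within $s/4$, apart from the negligible event that a sample is exponentially close to the boundary of $Z$. They also suffice to store the iterates with error at most $\beta^2\eps/C$. Both errors are absorbed by increasing $T$ and $J$ by constant factors.

(ii) After rescaling and subtracting $\M(\mathbf 0)$, the unit ball is mapped into $[-2,2]^m$. Let $h$ be a power of two of order $\eps/(C_cmn)$. Run (i) with accuracy $h$ on the points $\by'\in h\mathbb Z^m\cap[-3,3]^m$. Any two signals with $\|\M(\bx)-\by'\|_\infty\le h$ are within $2h\sqrt m$ of each other. So with probability at least $2/3$ the output is within $\eps/\sqrt n$, in every coordinate, of all such signals in the unit ball. The coordinatewise median of polynomially many runs fails with probability less than the reciprocal of the number of grid points. As in~\cite{Adl}, one choice of random bits then works for all grid points. This yields a Boolean circuit of polynomial size.

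To feed a real vector $\by$ to this circuit we use a median over shifted grids, a device also found in~\cite{LSYZ}. Make $3m$ copies, indexed by $0\le l<3m$. Copy $l$ extracts the binary digits of the integers $\lfloor y_j/h+l/(3m)\rfloor$ by successive comparisons, each implemented by a ramp of width $1/(7m)$. It then simulates the circuit. The digits are exact unless some $y_j/h+l/(3m)$ is within $1/(7m)$ of an integer, and each $j$ spoils at most one copy. So at least $2m$ copies are accurate, and the coordinatewise median of all copies is an $\eps$-dual.
\end{proof}

Condition \eqref{aligned} tolerates perturbations of constant size. Hence the algorithm works in compressed sensing with the same order of measurements as the recovery guarantee of~\cite{Bora}, which presupposes an approximate global minimizer.

\begin{cor}\label{cs}
Let $\M$ be as in Theorem~\ref{easy}, with $L$ layers of width at most $N$. Let $\mathbf\Phi\in\R^{k\times m}$ have independent $\mathcal N(0,1/k)$ entries, where $k\ge C_cnL\ln(N+1)$. With probability at least $1-e^{-n}$ over $\mathbf\Phi$, the error bound and the number of forward passes in Theorem~\ref{easy}(i) hold for all observations $\by=\mathbf\Phi\M(\bx^*)+\be$ with $\|\bx^*\|\le1$.
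\end{cor}

\begin{proof}
Rescale $\M$ and choose $\beta,\delta$ as above. Each layer cuts each polytope into at most $(N+1)^n$ cells. Hence any four points in the range of $\M$ lie in one of at most $(N+1)^{4nL}$ fixed subspaces of dimension at most $4n+4$. On one such subspace, $\mathbf\Phi$ changes inner products of unit vectors by at most $\beta/10$, except with probability $2e^{Cn-\beta^2k/C}$ \cite[Theorem~4.6.1]{Ver}. By a union bound this holds on all of them with the stated probability. Then $\mathbf\Phi\M$ is $(\beta/4,\delta)$-aligned, and Proposition~\ref{alg} applies.
\end{proof}

\subsection{Hidden spirals}

For the lower bounds we rotate a unit vector $\bv$ into an additional output coordinate, while fixing all points that are nearly orthogonal to $\bv$. In the next statement $t$ plays the role of $\langle\bv,\bx\rangle$, and $r$ that of a small multiple of $\|\bx\|$.

\begin{prop}\label{gadget}
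Let $0<a\le\alpha_0$ and $\delta=e^{-\pi/(2a)}$. There is a ReLU representation $P\colon\R^2\to\mathbb C$ of size at most $\delta^{-C}$, computable in time $\delta^{-C}$ if $1/\delta$ is an integer, with the following properties.
\begin{itemize}
\item[(i)] $|P|\le31/\delta$, and $P(1,r)=i-1$ for $|r|\le1$.
\item[(ii)] If $P(t,r)\ne0$, then $|r|\le16/\delta$ and $|t|\ge\delta(1+|r|)/20$.
\item[(iii)] Let $\bv\in\R^n$ be a unit vector. Let $t,r\colon\R^n\to\R$ be such that $t-\langle\bv,\cdot\rangle$ is $a^3$-Lipschitz and $r$ is $2a^2$-Lipschitz. Then
\[
F(\bx)=\big(\bx+\re P(t(\bx),r(\bx))\,\bv,\ \im P(t(\bx),r(\bx))\big)\in\R^{n+1}
\]
has frame bounds $A_a-Ca^3$ and $B_a+Ca^3$. In particular, $F$ is $\zeta a(1+Ca)$-tight.
\end{itemize}
\end{prop}

\begin{proof}
Let $\chi_0$ equal $\pi/2$ on $(-\infty,1]$, decrease from there with slope $-a$ until it reaches $0$, and then remain $0$. Define
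\[
\chi(u)=\int_{u-1}^u\chi_0,\qquad E(t,r)=\frac{1+t^2+r^2}{2|t|},\qquad\Gamma(t,r)=te^{i\chi(\ln E(t,r))},
\]
with $\Gamma(0,r)=0$, and let $P_0=\Gamma-t$. The function $\chi$ is $a$-Lipschitz and $|t\,\partial_t\ln E|\le1$. So by Example~\ref{spiral}, each $\Gamma(\cdot,r)$ has frame bounds $A_a,B_a$. Moreover,
\[
|\partial_r\Gamma|\le\frac{2a|tr|}{1+t^2+r^2}\le a .
\]
For $|r|\le1$ we have $\ln E(1,r)<1$, and thus $P_0(1,r)=i-1$. On the support of $P_0$ we have $E\le e^2/\delta$, which implies
\[
|t|,|r|\le15/\delta,\qquad|t|\ge\delta(1+r^2)/15\ge4\delta(1+|r|)/75 .
\]
The function $\chi'$ is Lipschitz, and the second derivatives of $P_0$ are bounded by $C/|t|$. Hence the derivative of $P_0$ is $C/\delta$-Lipschitz.

Let $h$ be a power of two that is of order $a^3\delta$, with a sufficiently small constant. Round the values of $P_0$ on $h\mathbb Z^2$ to $h^2(\mathbb Z+i\mathbb Z)$ with error at most $2h^2$, keeping the values $0$ and $i-1$ exact. Let $P$ be the piecewise linear interpolant on the standard triangulation. It is a linear combination of at most $\delta^{-C}$ translates of $\rho(1-\max(|t|,|r|,|t-r|)/h)$. The difference $P-P_0$ has Lipschitz constant at most $Ch/\delta\le a^3$. Since interpolation enlarges the support by at most one cell, (i) and (ii) follow.

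For (iii), write $\bx-\bx'=\bu+\tau\bv$ with $\bu\perp\bv$, and let $t,r$ and $t',r'$ be the values at $\bx$ and $\bx'$. Then
\[
\|F(\bx)-F(\bx')\|^2=\|\bu\|^2+|\tau+P(t,r)-P(t',r')|^2 .
\]
Replacing $\tau$ by $t-t'$, then $P$ by $P_0$, and then $r'$ by $r$ turns the expression inside the last modulus into $\Gamma(t,r)-\Gamma(t',r)$. The total change is at most $Ca^3\|\bx-\bx'\|$. Up to an error of this size, the modulus therefore lies between $A_a|\tau|$ and $B_a|\tau|$. As $A_a\le1\le B_a$, the claim follows.
\end{proof}

We also need a norm $\nu$ on $\R^n$ that is a ReLU representation of polynomial size and satisfies
\begin{equation}\label{norm}
\|\bx\|/2\le\nu(\bx)\le\|\bx\| .
\end{equation}
Such a norm is $1$-Lipschitz. Following~\cite{BN}, we combine the coordinates two at a time. The planar norm
\[
\max_{0\le j\le n}\frac{(n^2-j^2)|u_1|+2nj|u_2|}{n^2+j^2}
\]
is monotone in $|u_1|,|u_2|$ and lies between $\cos(1/n)\|\bu\|$ and $\|\bu\|$. Applying it $n-1$ times gives \eqref{norm}.

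Let $Q(n,\alpha)$ be the least number of evaluations with which a randomized algorithm recovers any $\|\bx^*\|\le1$ from $f(\bx^*)$ to within $1/2$, with probability at least $2/3$, for every $\alpha$-tight map $f$ on $\R^n$.

\begin{thm}\label{query}
For $n\ge2$ and $0<\alpha\le\alpha_0$,
\[
\tfrac13\exp\big(C^{-1}\alpha^4\,ne^{-\pi\zeta/\alpha}\big)-1\ \le\ Q(n,\alpha)\ \le\ n\alpha^{-C}\exp\big(C\alpha^{-2}\,ne^{-\pi\zeta/\alpha}\big).
\]
The lower bound holds for ReLU representations with $n+1$ outputs, even if each evaluation also reveals all directional derivatives at the point.
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{alg} combined with \eqref{delta} for $\beta=\alpha$.

For the lower bound choose $a$ with $\zeta a(1+Ca)=\alpha$, where $C$ is the constant of Proposition~\ref{gadget}(iii). Then $\delta^2=e^{-\pi/a}\ge C^{-1}e^{-\pi\zeta/\alpha}$. Let $\bv$ be uniform on the sphere, and let $F_\bv$ be the map of Proposition~\ref{gadget} with $t=\langle\bv,\cdot\rangle$ and $r=a^2\nu$. The observation $F_\bv(\bv)=(\mathbf 0,1)$ does not depend on $\bv$. Put $\eta=a^2\delta/40$. By (ii) and \eqref{norm}, $F_\bv$ agrees with the inclusion $\bx\mapsto(\bx,0)$ near every point with $|\langle\bv,\bx\rangle|\le\eta\|\bx\|$. A fixed point $\bx$ violates this inequality with probability at most $2e^{-n\eta^2/2}$.

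Fix the random choices of an algorithm that makes $T$ evaluations, and run it against the inclusion. With probability at least $1-2(T+1)e^{-n\eta^2/2}$, all its queries and its output satisfy the inequality. In that event it behaves identically against $F_\bv$, and it fails, because $\|\hat\bx-\bv\|\le1/2$ would give $\langle\bv,\hat\bx\rangle\ge\|\hat\bx\|/3>0$. Hence $T+1\ge\frac13e^{n\eta^2/2}$.
\end{proof}

\subsection{Hardness above the threshold}

In the preceding proof $\bv$ can be read off the weights. We now hide it from an algorithm that sees the whole network, by letting $\bv$ encode the solution of a hard problem. The network does not contain the solution. It decodes the solution from its own input whenever that input is correlated enough with $\bv$ for the spiral to matter.

Recall that $\mathsf{UP}$ consists of the languages with a polynomial time verifier that accepts at most one witness per input. The inclusion $\mathsf{UP}\subseteq\mathsf{P/poly}$ would give circuits of polynomial size for factoring.

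\begin{thm}\label{hard}
Let $c>\pi\zeta$, and consider the $(c/\ln n)$-tight ReLU representations $\M\colon\R^n\to\R^{n+1}$.
\begin{itemize}
\item[(i)] Suppose that a randomized polynomial time algorithm, given any such $\M$ and $\M(\bx^*)$ with $\|\bx^*\|\le1$, finds $\bx^*$ to within $1/2$ with probability at least $2/3$. Then $\mathsf{NP}=\mathsf{RP}$.
\item[(ii)] Suppose that every such $\M$ has a $\frac1{2n}$-dual of size polynomial in the size of $\M$. Then $\mathsf{UP}\subseteq\mathsf{P/poly}$.
\end{itemize}
\end{thm}

\begin{proof}
Fix an integer $d\ge5$ with $\pi\zeta(d+1)/(d-4)<c$. For a large power $\ell$ of $4$ put
\[
q=\ell^d,\quad h=\ell^{d-2},\quad k=d\ell^{d-1},\quad n_1=q^{d+1},\quad n=n_1+\ell,\quad\delta=\ell^{-d(d-4)/2}.
\]
Let $a=\pi/(d(d-4)\ln\ell)$, so that $\delta=e^{-\pi/(2a)}$. Since $a\ln n\to\pi(d+1)/(d-4)$, every $\zeta a(1+Ca)$-tight map is $(c/\ln n)$-tight once $\ell$ is large. Let $b$ be a power of two in $[a^2/2,a^2]$, and let $K=100/(b^2\delta)$.

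\emph{The code.} We use the codes of Parvaresh and Vardy~\cite{PV} in the form of~\cite{GUV}, and include the short decoding argument. Find an irreducible polynomial $\Lambda\in\F_q[U]$ of degree $\ell$, which takes deterministic polynomial time~\cite{Sho}. For a word $w\in\{0,1\}^\ell$ let $p$ be the polynomial with coefficient vector $w$, let $p_j=p^{h^j}\bmod\Lambda$, and put
\[
S_w=\{(u,p_0(u),\ldots,p_{d-1}(u)):u\in\F_q\}\subset\F_q^{d+1}.
\]
Given $T\subset\F_q^{d+1}$ with $|T|<h^d$, all words with $|S_w\cap T|>k$ can be listed in time polynomial in $\ell$, as follows. Linear algebra gives a nonzero polynomial $G$ in the last $d$ coordinates, of degree less than $h$ in each, that vanishes on $T$. If $|S_w\cap T|>k$, then $G(p_0,\ldots,p_{d-1})$ has more than $k$ roots and degree less than $dh\ell=k$, so it is zero. Hence $p$ is a root, in the field $\F_q[U]/(\Lambda)$, of the nonzero polynomial $G(Y,Y^h,\ldots,Y^{h^{d-1}})$ of degree less than $h^d$. In characteristic two its roots are found in deterministic polynomial time~\cite{Ber}.

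Index the coordinates of $\R^{n_1}$ by $\F_q^{d+1}$, and let $\bv_w=q^{-1/2}\mathbf 1_{S_w}$. This is a rational unit vector. Define $t_w(\bx)$ by discarding the $k$ largest and the $k$ smallest of the numbers $x_j$, $j\in S_w$, and multiplying the mean of the others by $\sqrt q$. Then $t_w(\bv_w)=1$. The function $t_w$ is continuous and piecewise linear, with gradients $\sqrt q\,\mathbf 1_S/(q-2k)$, where $S\subset S_w$ and $|S|=q-2k$. Thus, for large $\ell$,
\[
\|\nabla t_w-\bv_w\|^2=\frac{2k}{q-2k}=\frac{2d}{\ell-2d}\le a^6 ,
\]
so $t_w$ is admissible in Proposition~\ref{gadget}(iii). Unlike the inner product with $\bv_w$, it has the property that
\begin{equation}\label{trim}
|x_j|\ge|t_w(\bx)|/\sqrt q\quad\text{for more than $k$ indices }j\in S_w .
\end{equation}

\emph{The map.} Let $V$ be a Boolean circuit on $\{0,1\}^\ell\times\{0,1\}^\ell$ such that each $\xi$ has at most one witness $w$ with $V(\xi,w)=1$. For $(\bx,\bz)\in\R^{n_1}\times\R^\ell$ define
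\begin{gather*}
r_\xi=b\,\nu(\bx)+b\|\bz-K\xi\|_\infty,\qquad P_{\xi,w}=P(t_w(\bx),r_\xi),\\
\M(\bx,\bz)=(\bx,\bz,0)+\sum_{V(\xi,w)=1}\big(\re P_{\xi,w}\,\bv_w,\ \mathbf 0,\ \im P_{\xi,w}\big).
\end{gather*}
By Proposition~\ref{gadget}(ii), the summand of $\xi$ is supported in $\{\|\bz-K\xi\|_\infty\le K/4\}$. Two points in different supports are at distance at least $K/2$, and each is displaced by at most $31/\delta$. So their distance changes by a factor within $2a^4$ of $1$. On any other pair of points, $\M$ agrees with the inclusion or with a single map of Proposition~\ref{gadget}(iii). Hence $\M$ has the frame bounds stated there, and it is $(c/\ln n)$-tight. By Proposition~\ref{gadget}(i),
\begin{equation}\label{target}
\M(\bv_w,K\xi)=(\mathbf 0,K\xi,1)\quad\text{whenever }V(\xi,w)=1 .
\end{equation}

\emph{The network.} We construct from $V$, in polynomial time, a ReLU representation that equals $\M$ on all of $\R^n$. It first computes
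\[
r=b\,\nu(\bx)+b\max_j\min(|z_j|,|z_j-K|),\qquad\xi_j=\clip(2z_j/K-1/2).
\]
Note that $r$ is the minimum of $r_{\xi'}$ over $\xi'\in\{0,1\}^\ell$. With $\tau=\delta/(40\sqrt q)$, it forms the thresholds $\tau_l=\tau(1+r+l/(3n_1))$ for $0\le l\le3n_1$. It then runs $3n_1$ branches in parallel. Branch $l\ge1$ does the following.
\begin{enumerate}
\item Compute $\clip\big(3n_1(|x_j|-\tau_{l-1})/\tau\big)$ for all $j$, and treat these numbers as the indicator of a set $T$.
\item Simulate a Boolean circuit that lists the words with $|S_w\cap T|>k$ and tests $V(\xi,w)$ for each. It outputs $\theta=\mathbf 1_{S_w}$ and $\theta_0=1$ if it finds a witness, and zeros otherwise.
\item Sort the numbers $x_j+3K(\theta_j-1)$ in decreasing order. Let $t$ be $\sqrt q$ times the mean of those in positions $k+1,\ldots,q-k$.
\item Output $\big(q^{-1/2}\re P(t,r)\,\theta,\ \mathbf 0,\ \theta_0\im P(t,r)\big)$, forming the products by \eqref{gate}.
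\end{enumerate}
The network adds the coordinatewise median of these outputs to $(\bx,\bz,0)$.

If $r>16/\delta$, then the sum defining $\M$ vanishes. So does every branch, since $P(\cdot,r)=0$ and the right side of \eqref{gate} is zero for $t=0$ and $\theta\in[0,1]$.

Now let $r\le16/\delta$. Then $\xi$ is Boolean, $r=r_\xi$ and $\|\bx\|\le K$, and only the summand of $\xi$ can be nonzero. At least $2n_1$ of the intervals $(\tau_{l-1},\tau_l)$ contain no $|x_j|$. In each corresponding branch, step~1 gives exactly the indicator of $T=\{j:|x_j|\ge\tau_l\}$. Since $\tau_l>\tau b\|\bx\|/2$, we have
\[
|T|\le\frac4{(\tau b)^2}=6400\,b^{-2}\ell^{d(d-3)}<h^d
\]
for large $\ell$, so the decoder applies. If it finds the witness $w$, then step~3 computes $t_w(\bx)$, and the branch outputs the summand of $\xi$. Otherwise the branch outputs zero, and the sum is zero too. Indeed, if $w$ were a witness with $P_{\xi,w}\neq0$, then Proposition~\ref{gadget}(ii) would give
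\[
|t_w(\bx)|/\sqrt q\ge2\tau(1+r)\ge\tau_l ,
\]
and by \eqref{trim} the decoder would have listed $w$. Thus at least two thirds of the branches output the exact sum, and so does the median.

\emph{The reductions.} Suppose that $\|\hat\bx-\bv_w\|\le1/2$. The set $T=\{j:\hat x_j\ge1/(4\sqrt q)\}$ has at most $36q<h^d$ elements, and it contains at least $5q/9>k$ elements of $S_w$. So $w$ appears in a list computable from $\hat\bx$ in polynomial time.

For (i), let $\varphi$ be a formula with exactly one satisfying assignment. Pad it to $\ell$ variables, forcing the new ones to be zero, and put $V(\xi,w)=\varphi(w)$. By \eqref{target} with $\xi=\mathbf 0$, reconstruction from $(\mathbf 0,\mathbf 0,1)$ reveals the assignment. By the theorem of Valiant and Vazirani~\cite{VV}, a randomized polynomial time algorithm that finds unique satisfying assignments implies $\mathsf{NP}=\mathsf{RP}$.

For (ii), let $V$ be the verifier of a language in $\mathsf{UP}$ for one input length, with inputs and witnesses padded by zeros to a common length $\ell$. The representation $\bu\mapsto\M(n\bu)$ is also $(c/\ln n)$-tight, and $\|(\bv_w,K\xi)\|\le n$ for large $\ell$. Evaluate a $\frac1{2n}$-dual of it at $(\mathbf 0,K\xi,1)$, multiply by $n$, decode, and test the resulting words with $V$. By \eqref{target} this finds the witness of $\xi$ whenever there is one. The dual does not depend on $\xi$, so the language has circuits of polynomial size.
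\end{proof}

We close with the limits of these results. The constants in the algorithm have not been optimized, and the critical value $c=\pi\zeta$ is not decided. The lower bounds concern worst-case signals and use one redundant output, so they say nothing about bijections of $\R^n$ or about Gaussian signals. The hard networks have polynomial depth, and the threshold may be different at a fixed depth. Within these limits, Theorem~\ref{hard} shows that a general reconstruction guarantee for deep representations with a fixed ratio $B/A>1$ must use more about the network than its frame bounds.

\end{document}
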